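\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\med}{med}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bmm}{\mathbf m}
\newcommand{\bF}{\mathbf F}
\newcommand{\bphi}{\boldsymbol\varphi}
\newcommand{\Ab}{\overline{\mathcal A}}
\newcommand{\Ap}{\overline{\mathcal A^+}}
\newcommand{\An}{\overline{\mathcal A^-}}
\newcommand{\Io}{\overline{\mathcal I^\circ}}
\newcommand{\Ip}{\overline{\mathcal I^+}}
\newcommand{\In}{\overline{\mathcal I^-}}

\begin{document}

\title{A short proof of global convergence for the modified\\
B-semismooth Newton method for\\ $\ell_1$-penalized minimization}
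\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a damped Newton method for the sum of a smooth, strongly convex functional and a weighted $\ell_1$-norm. In (arXiv:1508.03448), Hans and Raasch introduced this method and showed that each accumulation point of its iterates solves the problem. Their proof examines subsequences with vanishing stepsizes and compares index sets at three different points. Here, we deduce the theorem from two elementary inequalities at a single point. The argument is self-contained, and it shows in addition that the stepsizes have an explicit positive lower bound and that the whole sequence converges linearly. Quadratic convergence to a nondegenerate solution follows in a few lines. An example shows that full steps alone do not imply it.
\end{abstract}

\section{Introduction}

The subject of this note is a Newton method for the problem
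\begin{equation}\label{eq:min}
\min_{\bu\in\R^n}\ g(\bu)+\sum_{k=1}^n w_k|u_k|,
\end{equation}
with a smooth, strongly convex functional $g$ and weights $w_k\ge w_0>0$. A standard source of such problems is the regularization of inverse problems with sparse solutions, see e.g.\ \cite{DDD04}. Fix $\gamma>0$ and let $\mathbf S_{\gamma\mathbf w}(\mathbf v):=(\operatorname{sgn}(v_k)\max\{|v_k|-\gamma w_k,0\})_k$ be the soft thresholding operator. The minimizer of \eqref{eq:min} is the only zero of
\begin{equation}\label{eq:F}
\bF(\bu):=\bu-\mathbf S_{\gamma\mathbf w}(\bu-\gamma\nabla g(\bu)),
\end{equation}
see \cite{CW05}, and hence of the merit functional $\Theta(\bu):=\|\bF(\bu)\|_2^2$.

Locally convergent semismooth Newton methods for $\bF(\bu)=\mathbf 0$ are due to Griesse and Lorenz \cite{GL08} and to Muoi et al.\ \cite{MHMP13}. Milzarek and Ulbrich \cite{MU14} globalized such a method by a filter. For quadratic $g$, Hans and Raasch \cite{HR15a} combined B(ouligand)-Newton directions \cite{Pa90} with an Armijo line search for $\Theta$. Their convergence result contains a hypothesis on the unknown accumulation point. To remove it, they adapted in \cite{HR15b} a modification of the directions which Pang \cite{Pa91} had devised for complementarity problems, see also the thesis \cite{Ha17} and the related methods in \cite{HPR92,XH94}. The resulting algorithm is called \texttt{modBSSN}. The main result \cite[Theorem 12]{HR15b} says that $\Theta$ vanishes at every accumulation point of its iterates.

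The proof in \cite{HR15b}, which follows \cite{Pa91}, is the simplest one known to us. It computes the directional derivatives of $\bF$ and $\Theta$, establishes descent, and imports a bound for the directions from \cite{HR15a}. Most of the work then goes into subsequences along which the stepsizes tend to zero. There, the decrease of $\Theta$ is split into eight sums, two of which are subdivided further, and the index sets at the iterate, at the rejected trial point and at the limit are compared.

In this note, we show directly that such subsequences do not exist. Let $\bd$ be the direction at $\bu$, and let $\bphi(t)$ arise from $\bF(\bu+t\bd)$ by linearizing $\nabla g$ at $\bu$. For $t$ in an explicit interval, we prove
\[
|\varphi_k(t)|\le\max\{(1-t)|F_k(\bu)|,\ t\,m_k\},\qquad \|\bmm\|_2\le\kappa\|\bF(\bu)\|_2,
\]
with an explicit vector $\bmm$ and constant $\kappa$. The first inequality allows the trial point to cross kinks of $\bF$, so that its index sets are never needed. Because the right-hand side is a maximum and not a sum, the term $t\,m_k$ contributes only $O(t^2)$ after squaring. A uniform lower bound for the stepsizes follows.

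Several ingredients have precedents. At a kink where $|F_k|$ is a maximum of two branches, both have to decrease, whereas one is enough for a minimum. This observation underlies \cite{Pa91,HR15b} as well as the polyhedral Newton-min algorithms of Dussault, Frappier and Gilbert \cite{DFG25}. Piecewise linear models of nonsmooth equations are used in \cite{PG93,Ra94}. The passage from a residual estimate to a stepsize bound is classical for smooth equations, see e.g.\ \cite[Section 10.3.3]{BV04}. Our contribution is the componentwise inequality above, together with a direct proof of the bound for $\bmm$. No lemma from these sources is used.

We work under the following hypothesis.

\begin{assumption}\label{ass}
The functional $g\colon\R^n\to\R$ is twice differentiable, $\nabla^2g$ is Lipschitz continuous with constant $L$ in the spectral norm, and there are constants $0<c_1\le c_2$ such that all eigenvalues of $\nabla^2g(\bu)$ lie in $[c_1,c_2]$ for every $\bu\in\R^n$.
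\end{assumption}

This is part (A1) of \cite[Assumption 1]{HR15b}. Part (A2), the compactness of the level sets of $\Theta$, is not required. If it is assumed, continuity of $\nabla^2g$ can take the place of Lipschitz continuity, see Remark \ref{rem:C2}.

In Section \ref{sec:method}, we recall the method and prove the two inequalities and the feasibility of the line search. The convergence theorems are derived in Section \ref{sec:conv}. Section \ref{sec:example} contains an example with a degenerate solution.

\section{The modified method and its feasibility}\label{sec:method}

\subsection{Index sets and Newton directions}

For $\bu\in\R^n$, we abbreviate
\[
a_k:=\gamma(\nabla g(\bu))_k-\gamma w_k,\qquad
b_k:=\gamma(\nabla g(\bu))_k+\gamma w_k,\qquad f_k:=F_k(\bu).
\]
Then $b_k-a_k=2\gamma w_k>0$, and \eqref{eq:F} says that $f_k$ is the median of three numbers,
\begin{equation}\label{eq:med}
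f_k=\med(a_k,u_k,b_k)=\max\{a_k,\min\{u_k,b_k\}\}.
\end{equation}
In this notation, the modified index sets \cite[(23)--(27)]{HR15b} read
\begin{equation}\label{eq:sets}
\begin{aligned}
\Ap&=\{k: b_k<u_k,\ u_k\ge0\},\\
\An&=\{k: u_k<a_k,\ u_k\le0\},\\
\Io&=\{k: a_k<u_k<b_k,\ a_k\le0\le b_k\},\\
\Ip&=\{k: u_k=b_k\}\cup\{k: a_k<u_k<0,\ b_k<0\},\\
\In&=\{k: u_k=a_k\}\cup\{k: 0<u_k<b_k,\ a_k>0\}.
\end{aligned}
\end{equation}
They partition $\{1,\dots,n\}$, and we put $\Ab:=\Ap\cup\An$. The Newton direction $\bd=\bd(\bu)$ and its image $\be:=\gamma\nabla^2g(\bu)\bd$ are determined by
\begin{equation}\label{eq:d}
\begin{aligned}
f_k+e_k&=0, &\qquad k&\in\Ab,\\
u_k+d_k&=0, & k&\in\Io,\\
\min\{u_k+d_k,\ f_k+e_k\}&=0, & k&\in\Ip,\\
\max\{u_k+d_k,\ f_k+e_k\}&=0, & k&\in\In.
\end{aligned}
\end{equation}
This is the system \cite[(36)--(38)]{HR15b}. Eliminating $\bd_{\Ab}$ and $\bd_{\Io}$ by the first two lines turns the last two into the linear complementarity problem from which $\bd$ is computed in \cite[(39)]{HR15b}.

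The system \eqref{eq:d} has exactly one solution. Indeed, it consists of the optimality conditions for minimizing the strongly convex quadratic $\frac\gamma2\langle\nabla^2g(\bu)\bd,\bd\rangle+\langle\bF(\bu),\bd\rangle$ subject to $u_k+d_k=0$ on $\Io$, $u_k+d_k\ge0$ on $\Ip$ and $u_k+d_k\le0$ on $\In$.

Given $\bu^{(0)}\in\R^n$, $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$, Algorithm \texttt{modBSSN} is the iteration
\[
\bu^{(j+1)}:=\bu^{(j)}+t_j\bd(\bu^{(j)}),\qquad j=0,1,\dots,
\]
where $t_j$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ that satisfies the Armijo inequality
\begin{equation}\label{eq:armijo}
\Theta(\bu+t\bd(\bu))\le(1-2\sigma t)\Theta(\bu)
\end{equation}
at $\bu=\bu^{(j)}$. We omit the stopping test and write $r_j:=\|\bF(\bu^{(j)})\|_2$.

Our first inequality bounds the direction by the residual.

\begin{lemma}\label{lem:bound}
Let $\bu\in\R^n$, $m_k:=\max\{|d_k|,|e_k|\}$ and $\kappa:=\gamma c_2+1/(\gamma c_1)\ge2$. Then
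\[
\|\bd\|_2\le\|\bmm\|_2\le\kappa\|\bF(\bu)\|_2 .
\]
\end{lemma}

\begin{proof}
For $k\notin\Ab$, \eqref{eq:med} and \eqref{eq:sets} give $f_k=u_k$, or $f_k\le u_k<0$, or $f_k\ge u_k>0$, and hence $|u_k|\le|f_k|$. By \eqref{eq:d}, every $k$ therefore satisfies $|e_k|=|f_k|$ or $|d_k|=|u_k|\le|f_k|$. In both cases $d_ke_k\le|f_k|m_k$. The eigenvalue bounds imply $\|\bd\|_2^2\le\langle\bd,\be\rangle/(\gamma c_1)$ and $\|\be\|_2^2\le\gamma c_2\langle\bd,\be\rangle$. Thus
\[
\|\bmm\|_2^2\le\|\bd\|_2^2+\|\be\|_2^2\le\kappa\langle\bd,\be\rangle\le\kappa\|\bF(\bu)\|_2\|\bmm\|_2.\qedhere
\]
\end{proof}

In particular, the iteration is stationary at a zero of $\bF$, and we may assume $r_0>0$.

\subsection{Feasibility of the line search}

Linearizing $\nabla g$ at $\bu$ in the definition of $\bF(\bu+t\bd)$ gives the vector
\[
\bphi(t):=\bu+t\bd-\mathbf S_{\gamma\mathbf w}(\bu+t\bd-\gamma\nabla g(\bu)-t\be)
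\]
with entries $\varphi_k(t)=\med(a_k+te_k,\ u_k+td_k,\ b_k+te_k)$. Our second inequality bounds these entries.

\begin{lemma}\label{lem:key}
Let $\bu\in\R^n$, $k\in\{1,\dots,n\}$ and $t\in[0,1]$ with $t\,m_k\le\gamma w_k$. Then
\[
|\varphi_k(t)|\le R:=\max\{(1-t)|f_k|,\ t\,m_k\}.
\]
\end{lemma}

\begin{proof}
We drop the index $k$. The substitution
\[
(a,u,b,f,d,e)\mapsto(-b,-u,-a,-f,-d,-e)
\]
preserves the scalar relations \eqref{eq:med}--\eqref{eq:d}, with the superscripts $+$ and $-$ exchanged. It fixes $m$, $R$ and $b-a$, and it reverses the sign of $\varphi(t)$. So it suffices to prove $\varphi(t)\le R$, that is,
\[
\text{(i)}\quad\min\{u+td,\ b+te\}\le R\qquad\text{and}\qquad\text{(ii)}\quad a+te\le R.
\]
Let $(x,y)$ be one of the pairs $(u,d)$, $(b,e)$, $(a,e)$. If $x\le0$, then $x+ty\le tm\le R$. Hence we may assume $u,b>0$ in (i) and $a>0$ in (ii). Moreover,
\begin{equation}\label{eq:rule}
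x\le f\ \text{ and }\ x+y\le0\qquad\Longrightarrow\qquad x+ty\le(1-t)x\le R.
\end{equation}

(i) If $u>b$, then $k\in\Ap$ and $f=b$, so \eqref{eq:rule} applies to $(b,e)$. If $u<b$, then $k\in\Io\cup\In$ and $u\le f$, so it applies to $(u,d)$. If $u=b$, then $k\in\Ip$ and $f=u=b$, so it applies to at least one of these two pairs.

(ii) If $u\ne b$, then $k\in\Ab\cup\In$. Thus $f+e\le0$, and since $a\le f$, \eqref{eq:rule} applies to $(a,e)$. If $u=b$, then $f=b$, and \eqref{eq:d} gives $f=-\min\{d,e\}\le m$. Therefore
\[
a+te=f-2\gamma w+te\le f-tm\le(1-t)f\le R.\qedhere
\]
\end{proof}

Together, the two inequalities give an interval of admissible stepsizes that is the same on the whole level set.

\begin{lemma}\label{lem:armijo}
The inequality \eqref{eq:armijo} holds whenever $\|\bF(\bu)\|_2\le r_0$ and
\[
0<t\le\tau:=\min\Big\{\frac{\gamma w_0}{\kappa r_0},\ \frac{1-2\sigma}{\kappa^2(1+\gamma Lr_0/2)}\Big\}.
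\]
\end{lemma}

\begin{proof}
Put $r:=\|\bF(\bu)\|_2$. We have $t\le\tau<1$, and Lemma \ref{lem:bound} gives $t\,m_k\le\tau\kappa r_0\le\gamma w_k$ for all $k$. Squaring and summing the inequalities of Lemma \ref{lem:key}, we get
\[
\|\bphi(t)\|_2^2\le(1-t)^2r^2+t^2\|\bmm\|_2^2\le(1-2t+2\kappa^2t^2)\,r^2 .
\]
Since $\sqrt{1+2s}\le1+s$, it follows that $\|\bphi(t)\|_2\le(1-t+\kappa^2t^2)r$. Soft thresholding is nonexpansive, so Taylor's theorem and Lemma \ref{lem:bound} yield
\begin{equation}\label{eq:taylor}
\|\bF(\bu+t\bd)-\bphi(t)\|_2\le\gamma\|\nabla g(\bu+t\bd)-\nabla g(\bu)-t\nabla^2g(\bu)\bd\|_2\le\tfrac12\gamma L\kappa^2t^2r^2 .
\end{equation}
Adding the two bounds, we arrive at
\[
\|\bF(\bu+t\bd)\|_2\le\big(1-t+\kappa^2(1+\gamma Lr_0/2)\,t^2\big)r\le(1-2\sigma t)\,r .
\]
This implies \eqref{eq:armijo}, because $0<1-2\sigma t<1$.
\end{proof}

\section{Global convergence and speed of convergence}\label{sec:conv}

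We can now prove the main result. Its last assertion is \cite[Theorem 12]{HR15b}.

\begin{theorem}\label{th:global}
Under Assumption \ref{ass}, Algorithm $\mathtt{modBSSN}$ is well defined for every starting vector, and $t_j\ge\beta\tau$ for all $j$. The iterates converge to a point $\bu^*$ with $\bF(\bu^*)=\mathbf 0$, and with $q:=\sqrt{1-2\sigma\beta\tau}<1$,
\begin{equation}\label{eq:rate}
r_{j+1}\le q\,r_j,\qquad\|\bu^{(j)}-\bu^*\|_2\le\frac{\kappa}{1-q}\,r_j,\qquad j=0,1,\dots
\end{equation}
In particular, $\Theta$ vanishes at every accumulation point of $\{\bu^{(j)}\}_j$.
\end{theorem}

\begin{proof}
Suppose that $r_j\le r_0$. By Lemma \ref{lem:armijo}, the power of $\beta$ that lies in $(\beta\tau,\tau]$ satisfies \eqref{eq:armijo}. Hence $t_j$ exists, $t_j\ge\beta\tau$ and $r_{j+1}\le qr_j\le r_0$. By induction, this holds for all $j$, so $r_j\to0$. Lemma \ref{lem:bound} gives
\[
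\sum_{i\ge j}\|\bu^{(i+1)}-\bu^{(i)}\|_2\le\kappa\sum_{i\ge j}r_i\le\frac{\kappa}{1-q}\,r_j .
\]
Thus the iterates have a limit $\bu^*$ satisfying \eqref{eq:rate}, and $\bF(\bu^*)=\mathbf 0$ by continuity.
\end{proof}

\begin{remark}\label{rem:C2}
The constant $L$ enters only through \eqref{eq:taylor}. Suppose that $\nabla^2g$ is merely continuous and that the level set $\{\bu:\|\bF(\bu)\|_2\le r_0\}$ is compact. Let $\omega$ be the modulus of continuity of $\nabla^2g$ on the compact set of points at distance at most $\kappa r_0$ from the level set. Then \eqref{eq:taylor} holds with the right-hand side $\gamma\kappa\,\omega(\kappa r_0t)\,tr$. Lemma \ref{lem:armijo} and Theorem \ref{th:global} follow as before, for any $\tau>0$ with
\[
\kappa r_0\tau\le\gamma w_0\qquad\text{and}\qquad\kappa^2\tau+\gamma\kappa\,\omega(\kappa r_0\tau)\le1-2\sigma .
\]
So the theorem of \cite{HR15b} is covered whether its Lipschitz hypothesis is read globally or locally.
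\end{remark}

The same estimates give the local behavior at a nondegenerate solution. In \cite[Theorems 13 and 14]{HR15b}, this is obtained for three times continuously differentiable $g$.

\begin{theorem}\label{th:local}
Let Assumption \ref{ass} hold, and let $u_k^*\notin\{a_k(\bu^*),b_k(\bu^*)\}$ for all $k$. Then there is a constant $C$ such that, for all large $j$,
\[
t_j=1\qquad\text{and}\qquad\|\bu^{(j+1)}-\bu^*\|_2\le C\|\bu^{(j)}-\bu^*\|_2^2 .
\]
\end{theorem}

\begin{proof}
At $\bu^*$, each $k$ satisfies $b_k=0<u_k$, or $u_k<0=a_k$, or $a_k<u_k=0<b_k$. Throughout a ball $U$ around $\bu^*$, the index $k$ then belongs to $\Ap$, $\An$ or $\Io$, and $F_k$ equals $b_k$, $a_k$ or $u_k$, respectively. For large $j$, both $\bu=\bu^{(j)}$ and $\bu+\bd$ lie in $U$, by Theorem \ref{th:global} and Lemma \ref{lem:bound}. By \eqref{eq:d}, $F_k(\bu+\bd)$ is then either zero or the $k$th entry of $\gamma(\nabla g(\bu+\bd)-\nabla g(\bu)-\nabla^2g(\bu)\bd)$. Hence
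\[
\|\bF(\bu+\bd)\|_2\le\tfrac12\gamma L\kappa^2r_j^2 .
\]
As $r_j\to0$, eventually $t_j=1$ and $r_{j+1}\le\frac12\gamma L\kappa^2r_j^2$. The claim follows from \eqref{eq:rate} and the Lipschitz bound $r_j\le(2+\gamma c_2)\|\bu^{(j)}-\bu^*\|_2$.
\end{proof}

\section{A degenerate example}\label{sec:example}

In \cite[Theorem 14]{HR15b}, the quadratic estimate is stated for $g\in C^3$ whenever the stepsizes are eventually equal to $1$, without nondegeneracy. The following example shows that it can fail in that generality, which is why Theorem \ref{th:local} retains this hypothesis. Global convergence is not affected.

Let $n=1$, $\gamma=w_1=1$, $\sigma<\frac38$ and $g(u):=\frac14(u^2+\sin u-5u)$. Then
\[
b(u)=\tfrac12u+\tfrac14(\cos u-1),\qquad a(u)=b(u)-2,\qquad g''(u)=\tfrac12-\tfrac14\sin u\in[\tfrac14,\tfrac34].
\]
Assumption \ref{ass} holds, the level sets of $\Theta$ are compact because $|F|\ge|g'|-1$, and the solution $u^*=0=b(0)$ is degenerate.

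For small $u>0$, we have $0<b<u$. The index lies in $\Ap$, $F(u)=b$, and
\[
u+d=u-b/g''(u)=-\tfrac14u^2+O(u^3).
\]
For small $u<0$, we have $a<u<b<0$. The index lies in $\Ip$, $F(u)=u$, and \eqref{eq:d} reads $\min\{u+d,\ u+g''(u)d\}=0$. Since $g''<1$, this gives
\[
u+d=u-u/g''(u)=-u+O(u^2).
\]
Consequently, $\Theta(u+d)/\Theta(u)$ tends to $0$ as $u\searrow0$ and to $\frac14<1-2\sigma$ as $u\nearrow0$. For small $u^{(0)}>0$, all stepsizes are therefore equal to $1$, and the iterates tend to $0$ with alternating signs. But $|u^{(j+1)}|/|u^{(j)}|\to1$ along the odd indices $j$, so no estimate $|u^{(j+1)}|\le C|u^{(j)}|^2$ can hold for all large $j$.

\section{Conclusion}

The global convergence of Algorithm \texttt{modBSSN} rests on a bound for the Newton direction and on one inequality for the median of three numbers. Neither directional derivatives nor an analysis at accumulation points are needed. The proof also yields a lower bound for the stepsizes and a global linear rate, with constants that do not depend explicitly on the dimension. We have not tried to optimize these constants.

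\begin{thebibliography}{99}

\bibitem{BV04} S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{CW05} P.~L. Combettes and V.~R. Wajs. Signal recovery by proximal forward-backward splitting. \emph{Multiscale Model. Simul.}, 4:1168--1200, 2005.

\bibitem{DDD04} I.~Daubechies, M.~Defrise, and C.~De~Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. \emph{Comm. Pure Appl. Math.}, 57:1413--1457, 2004.

\bibitem{DFG25} J.-P. Dussault, M.~Frappier, and J.~C. Gilbert. Polyhedral Newton-min algorithms for complementarity problems. \emph{Math. Program.}, 2025. doi:10.1007/s10107-025-02219-y.

\bibitem{GL08} R.~Griesse and D.~A. Lorenz. A semismooth Newton method for Tikhonov functionals with sparsity constraints. \emph{Inverse Problems}, 24:035007, 2008.

\bibitem{HPR92} S.-P. Han, J.-S. Pang, and N.~Rangaraj. Globally convergent Newton methods for nonsmooth equations. \emph{Math. Oper. Res.}, 17:586--607, 1992.

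\bibitem{Ha17} E.~Hans. \emph{Globally convergent B-semismooth Newton methods for $\ell_1$-Tikhonov regularization}. Dissertation, Johannes Gutenberg-Universit\"at Mainz, 2017.

\bibitem{HR15a} E.~Hans and T.~Raasch. Global convergence of damped semismooth Newton methods for $\ell_1$ Tikhonov regularization. \emph{Inverse Problems}, 31:025005, 2015.

\bibitem{HR15b} E.~Hans and T.~Raasch. A globally convergent and locally quadratically convergent modified B-semismooth Newton method for $\ell_1$-penalized minimization. arXiv:1508.03448, 2015.

\bibitem{MU14} A.~Milzarek and M.~Ulbrich. A semismooth Newton method with multidimensional filter globalization for $l_1$-optimization. \emph{SIAM J. Optim.}, 24:298--333, 2014.

\bibitem{MHMP13} P.~Q. Muoi, D.~N. H\`ao, P.~Maass, and M.~Pidcock. Semismooth Newton and quasi-Newton methods in weighted $\ell^1$-regularization. \emph{J. Inverse Ill-Posed Probl.}, 21:665--693, 2013.

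\bibitem{Pa90} J.-S. Pang. Newton's method for B-differentiable equations. \emph{Math. Oper. Res.}, 15:311--341, 1990.

\bibitem{Pa91} J.-S. Pang. A B-differentiable equation-based, globally and locally quadratically convergent algorithm for nonlinear programs, complementarity and variational inequality problems. \emph{Math. Program.}, 51:101--131, 1991.

\bibitem{PG93} J.-S. Pang and S.~A. Gabriel. NE/SQP: A robust algorithm for the nonlinear complementarity problem. \emph{Math. Program.}, 60:295--337, 1993.

\bibitem{Ra94} D.~Ralph. Global convergence of damped Newton's method for nonsmooth equations via the path search. \emph{Math. Oper. Res.}, 19:352--389, 1994.

\bibitem{XH94} B.~Xiao and P.~T. Harker. A nonsmooth Newton method for variational inequalities, I: Theory. \emph{Math. Program.}, 65:151--194, 1994.

\end{thebibliography}

\end{document}
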